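# A SHORT PROOF OF THE EXACT SVRG DYNAMICS: ORTHOGONAL NOISE AND THE COST OF REUSING A BATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic variance reduced gradient (SVRG) corrects each mini-batch gradient with a large-batch gradient taken at a snapshot. The main theorem of *A Non-asymptotic Comparison of SVRG and SGD* is an exact formula for its second moments on Gaussian least squares. In this paper, we derive that formula from the Pythagorean identity, by writing each update as a gradient step plus two centered errors. No matrix fourth moments are needed. The argument also exposes a missing hypothesis. The original proof treats the large batch as independent of the current iterate, which holds if that batch is redrawn at every step. Under this hypothesis we prove the formula in full. When one large batch serves the whole inner loop, the formula is false in general, and one more line of the same argument gives the exact correction.

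## 1 INTRODUCTION

Choosing between stochastic gradient descent (SGD) and SVRG (Johnson & Zhang, 2013) on a fixed budget requires knowing their losses after finitely many steps. The paper *A Non-asymptotic Comparison of SVRG and SGD: Tradeoffs between Compute and Speed*, cited below as [S], studies this question for noisy least squares. Its main result, Theorem 4, describes how one outer loop of SVRG transforms the second moments of the coordinates.

The proof in [S] expands the outer product of the update into nine matrix terms and evaluates their expectations. It then applies a Gaussian matrix fourth-moment identity, including to nonsymmetric arguments, and extracts diagonals. Most of this work arises because the pieces of the update are correlated. We center the pieces before squaring. Our contributions are:

- **A short proof.** One scalar variance computation and one application of Pythagoras give the one-step recursion. The three terms that [S] computes separately for input noise, snapshot mini-batch noise and variance reduction all come from the single square $(\theta_t-\theta_0)^2$.
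- **A missing hypothesis.** The algorithm in [S] keeps its large batch for $T$ steps, but the proof takes that batch to be independent of the current iterate (after Eq. 48 and before Eq. 61 there). Read literally for a reused batch, the theorem already fails in dimension one with $T=2$.
- **The exact result under both readings.** We prove the printed formula under the independence its proof assumes, and the corrected formula for a reused batch. Neither result restricts the dimension, step size, batch sizes or loop length.

### 1.1 RELATED WORKS

**Stochastic variance reduction methods.** Splitting a stochastic gradient into its mean and a centered error is standard. For quadratics, Kahalé (2020) writes the SVRG step in terms of the displacement from the snapshot, as we do, and bounds bias and variance separately. Jin, Zhou & Zou (2022) use a bias-variance decomposition of SVRG for linear inverse problems. Both use an exact snapshot gradient. Frostig et al. (2015) and Babanezhad et al. (2015) allow a subsampled snapshot gradient and prove upper bounds that account for its error. We know of no proof of the exact formula other than the one in [S], and of no earlier correction. We keep two steps from [S]: the covariance between iterate and snapshot (its Eq. 54), and the final summation of the recursion.

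**Dynamics of SGD and quadratic models.** For Gaussian inputs, the coordinatewise second moments of SGD obey a closed recursion. This is classical in adaptive filtering (Horowitz & Senne, 1981; Feuer & Weinstein, 1985), and Meterez et al. (2025) use it to simplify the analysis of SGD. Our Theorem 2 and Lemma 6 are therefore known. We prove them to keep the paper self-contained.

## 2 PRELIMINARY

### 2.1 NOTATIONS

For square-integrable random vectors $u,w\in\mathbb R^d$, define the vectors

$$\langle u,w\rangle=\big(\mathbb E[u_jw_j]\big)_{j=1}^d,\qquad \mathbf m(u)=\langle u,u\rangle .$$

This pairing is symmetric and bilinear, and $\langle Au,w\rangle=A\langle u,w\rangle$ for any deterministic diagonal matrix $A$. We write $u\perp w$ if $\langle u,w\rangle=0$. This holds whenever $\mathbb E[u\mid w]=0$. Transposition is written $\top$, so $R^T$ is a matrix power. Empty sums are zero.

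### 2.2 THE NOISY LEAST SQUARES REGRESSION MODEL

We use the model of [S]. Inputs are $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is diagonal with diagonal vector $s$. The true parameter is $0$, so the label is a noise variable $\epsilon$, independent of $x$, with mean $0$ and variance $\sigma_y^2$. The expected loss at $\theta$ is $\frac12s^\top\mathbf m(\theta)+\frac12\sigma_y^2$. A batch of $k$ independent samples gives the gradient

$$g(\theta)=\frac1k\sum_{i=1}^k x_i(x_i^\top\theta-\epsilon_i). \tag{1}$$

Distinct batches are independent of one another and of the initial point $\theta^{(0)}$, which is square-integrable. SGD takes steps $-\alpha g(\theta)$, each with a new batch of size $b$.

For SVRG, fix an outer loop $r$ and write $\theta_t=\theta^{(rT+t)}$ and $\mathbf m_t=\mathbf m(\theta_t)$. Thus $\theta_0$ is the snapshot and $\theta_T$ is the next snapshot. Let $H_t=\frac1b\sum_i x_ix_i^\top$ be formed from the new mini-batch of step $t$. The labels cancel between the two mini-batch gradients, so the update (Eq. 8 of [S]) is

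$$\theta_{t+1}=\theta_t-\alpha\big(H_t(\theta_t-\theta_0)+\bar g_t\big),\qquad 0\le t<T. \tag{2}$$

Here $\bar g_t$ is the gradient (1) at $\theta_0$ on a batch of size $N$. We distinguish two schemes.

- **Redrawn.** Each step has a new large batch. This gives the independence used in the proof in [S].
- **Reused.** One large batch is drawn per outer loop, so $\bar g_t=\bar g_0$. This is the algorithm described in [S].

### 2.3 THE DYNAMICS OF SGD

**Definition 1.** *Let $K=\Sigma^2+ss^\top$. In terms of $K$, the quantities of [S] are*

$$P=I-\alpha\Sigma,\quad R=P^2+\frac{\alpha^2}{b}K,\quad Q=\frac{2\alpha^2}{b}K,\quad F=\alpha^2\Big(\frac1b+\frac1N\Big)K,\quad \boldsymbol n=\alpha^2\sigma_y^2s .$$

**Theorem 2** (SGD dynamics). *The SGD iterates satisfy*

$$\mathbf m(\theta^{(t)})=R^t\,\mathbf m(\theta^{(0)})+\sum_{k=0}^{t-1}R^k\,\frac{\boldsymbol n}{b}.$$

The reason is that an SGD step is a gradient step plus an orthogonal error (Appendix B). We now treat SVRG in the same way.

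## 3 AN ORTHOGONAL SPLITTING FOR SVRG

Subtracting the conditional mean from each of the two sampled terms in (2) gives

$$\theta_{t+1}=\underbrace{P\theta_t}_{\text{① gradient step}}-\alpha\underbrace{(H_t-\Sigma)(\theta_t-\theta_0)}_{\text{② mini-batch error }\eta_t}-\alpha\underbrace{(\bar g_t-\Sigma\theta_0)}_{\text{③ large-batch error }\xi_t}. \tag{3}$$

With a redrawn batch, the three terms are pairwise orthogonal, so their second moments add. With a reused batch, ① already contains earlier copies of ③, and that one cross term survives.

**Lemma 3** (One inner step). *Let $\mathbf v=(K\mathbf m_0+\sigma_y^2s)/N$. For $0\le t<T$,*

$$\mathbf m_{t+1}=R\,\mathbf m_t+(F-QP^t)\,\mathbf m_0+\frac{\boldsymbol n}{N}+\mathbf c_t, \tag{4}$$

*where $\mathbf c_t=0$ for a redrawn batch and $\mathbf c_t=2\alpha^2\sum_{j=1}^tP^j\,\mathbf v$ for a reused batch.*

Summing over the inner loop gives the main theorem.

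**Theorem 4** (SVRG dynamics). *For any step size $\alpha$ and integers $b,N,T\ge1$, put*

$$S=\sum_{k=0}^{T-1}R^k,\qquad \lambda=R^T-\sum_{k=0}^{T-1}R^kQP^{T-1-k}+SF .$$

*(a) With a redrawn batch,*

$$\mathbf m_T=\lambda\,\mathbf m_0+S\,\frac{\boldsymbol n}{N}. \tag{5}$$

*(b) With a reused batch,*

$$\mathbf m_T=\lambda\,\mathbf m_0+S\,\frac{\boldsymbol n}{N}+\alpha^2D\,\mathbf v,\qquad D=2\sum_{t=1}^{T-1}R^{T-1-t}\sum_{j=1}^tP^j. \tag{6}$$

Equation (5) is exactly Eqs. 10–11 of [S]. Indeed, whenever the inverses written there exist,

$$S=(I-R^T)(I-R)^{-1},\qquad \sum_{k=0}^{T-1}R^kQP^{T-1-k}=\Big(\sum_{k=0}^{T-1}R^kQP^{-k}\Big)P^{T-1}.$$

Our form also covers singular $P$ and $I-R$.

### 3.1 THE DYNAMICS WITHOUT LABEL NOISE

Setting $\sigma_y=0$ in Theorems 2 and 4 gives linear dynamics.

**Corollary 5.** *If $\sigma_y=0$, one SGD step multiplies $\mathbf m$ by $R$. One outer loop of SVRG multiplies it by $\lambda$ for a redrawn batch, and by $\lambda+\frac{\alpha^2}{N}DK$ for a reused batch.*

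## 4 EXAMPLES

### 4.1 A COUNTEREXAMPLE FOR THE REUSED BATCH

We check directly from the algorithm that (5) fails for a reused batch. Take $d=1$, $\Sigma=1$, $b=1$, $\alpha=\frac12$, $T=2$ and a deterministic $\theta_0$. Two steps of (2) give

$$\theta_1=\theta_0-\tfrac12\bar g_0,\qquad \theta_2=\theta_0-\big(1-\tfrac14x^2\big)\bar g_0,$$

where $x\sim\mathcal N(0,1)$ is independent of $\bar g_0$. The gradient $\bar g_0$ has mean $\theta_0$ and variance $\mathbf v=(2\theta_0^2+\sigma_y^2)/N$. The factor $1-\frac14x^2$ has mean $\frac34$ and second moment $\frac{11}{16}$. Hence

$$\mathbb E[\theta_2^2]=\theta_0^2-\tfrac32\theta_0^2+\tfrac{11}{16}(\theta_0^2+\mathbf v)=\tfrac3{16}\theta_0^2+\tfrac{11}{16}\mathbf v .$$

Here $P=\frac12$, $R=\frac34$, $Q=1$, $F=\frac12(1+\frac1N)$ and $\boldsymbol n=\frac14\sigma_y^2$. So (5) predicts $\frac3{16}\theta_0^2+\frac7{16}\mathbf v$. Since $D=1$, the missing $\frac14\mathbf v$ equals $\alpha^2D\mathbf v$, in agreement with (6).

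### 4.2 THE SIGN AND SIZE OF THE CORRECTION

The correction vanishes for $T=1$, and it tends to zero as $N\to\infty$ with everything else fixed.

Now suppose that $T\ge2$, that $0<\alpha s_j<1$ for all $j$, and that $\sigma_y>0$ or $\mathbf m_0\ne0$. Then $P$ and $R$ have nonnegative entries, so $D\ge2P$ entrywise. All entries of $\mathbf v$ are positive. Thus (5) strictly underestimates every coordinate of $\mathbf m_T$ for a reused batch.

The gap can be large. Take $d=1$, $\Sigma=1$, $0<\alpha<1$ and $R<1$. Substituting $k=T-1-t$ in $D$ and letting $T\to\infty$, monotone convergence gives

$$S\to\frac1{1-R},\qquad D\to\frac{2P}{(1-P)(1-R)}.$$

The label noise added in one outer loop is $(S+D)\boldsymbol n/N$. Its ratio to the value in (5) tends to $(2-\alpha)/\alpha$, which is $19$ at $\alpha=0.1$.

## 5 DISCUSSION

Once the SVRG update is centered, its exact dynamics follow from the variance of a single sample gradient. The mini-batch error scales with the displacement from the snapshot. The large-batch error accumulates coherently when the batch is reused, and this is the term missing from the formula of [S]. Curves computed from that formula therefore describe the redrawn scheme, while (6) describes the usual algorithm. The MNIST and CIFAR-10 measurements in [S] do not rely on the formula.

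## REFERENCES

[S] *A Non-asymptotic Comparison of SVRG and SGD: Tradeoffs between Compute and Speed.* Manuscript.

R. Babanezhad, M. O. Ahmed, A. Virani, M. Schmidt, J. Konečný and S. Sallinen. Stop wasting my gradients: Practical SVRG. arXiv:1511.01942, 2015.

A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.* 33, 1985.

R. Frostig, R. Ge, S. M. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. arXiv:1412.6606; COLT, 2015.

L. Horowitz and K. Senne. Performance advantage of complex LMS for controlling narrow-band adaptive arrays. *IEEE Trans. Acoust. Speech Signal Process.* 29, 1981.

B. Jin, Z. Zhou and J. Zou. An analysis of stochastic variance reduced gradient for linear inverse problems. *Inverse Problems* 38, 2022.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

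N. Kahalé. Improved SVRG for quadratic functions. arXiv:2006.01017, 2020.

A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan and S. Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

## A LEMMA ABOUT GRADIENT VARIANCE

**Lemma 6.** *Let $u$ be square-integrable and independent of a batch of size $k$. Then $e=g(u)-\Sigma u$ satisfies*

$$\mathbb E[e\mid u]=0,\qquad \mathbf m(e)=\frac{K\,\mathbf m(u)+\sigma_y^2s}{k}.$$

*Proof.* Condition on $u$. For one sample $x$ with coordinates $x_1,\dots,x_d$, coordinate $j$ of the error is

$$(x_j^2-s_j)u_j+\sum_{l\ne j}x_jx_lu_l-x_j\epsilon .$$

The summands are centered. They are also uncorrelated, since the product of any two contains an independent centered factor, $x_l$ with $l\neq j$ or $\epsilon$, to the first power. As $\mathbb E[x_j^4]=3s_j^2$, their variances add up to

$$2s_j^2u_j^2+s_j\sum_{l\ne j}s_lu_l^2+\sigma_y^2s_j=\sum_lK_{jl}u_l^2+\sigma_y^2s_j .$$

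Averaging $k$ independent samples divides this by $k$. Now take the expectation over $u$. $\square$

The lemma also shows, by induction, that all iterates are square-integrable.

## B THE PROOF OF THEOREM 2

An SGD step is $\theta^{(t+1)}=P\theta^{(t)}-\alpha e$, with $e$ as in Lemma 6 for $u=\theta^{(t)}$ and $k=b$. Since $e\perp\theta^{(t)}$, second moments add, giving $\mathbf m(\theta^{(t+1)})=R\,\mathbf m(\theta^{(t)})+\boldsymbol n/b$. Iterating proves the claim. $\square$

## C THE PROOF OF LEMMA 3

In both schemes, $H_t$ has mean $\Sigma$ and is independent of $(\theta_0,\theta_t,\xi_t)$. So $\eta_t$ is orthogonal to $\theta_0$, $\theta_t$ and $\xi_t$. Apply Lemma 6 to $u=\theta_t-\theta_0$ with zero label noise, and then to $u=\theta_0$:

$$\mathbf m(\eta_t)=\tfrac1bK\,\mathbf m(\theta_t-\theta_0),\qquad \mathbf m(\xi_t)=\mathbf v,\qquad \xi_t\perp\theta_0 .$$

Pairing (3) with $\theta_0$ gives $\langle\theta_{t+1},\theta_0\rangle=P\langle\theta_t,\theta_0\rangle$. Hence $\langle\theta_t,\theta_0\rangle=P^t\mathbf m_0$, and

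$$\mathbf m(\theta_t-\theta_0)=\mathbf m_t-2P^t\mathbf m_0+\mathbf m_0 .$$

Pairing (3) with itself now gives

$$\mathbf m_{t+1}=P^2\mathbf m_t+\frac{\alpha^2}{b}K\big(\mathbf m_t-2P^t\mathbf m_0+\mathbf m_0\big)+\alpha^2\mathbf v-2\alpha P\langle\theta_t,\xi_t\rangle .$$

By Definition 1, this is (4) with $\mathbf c_t=-2\alpha P\langle\theta_t,\xi_t\rangle$.

*Redrawn batch.* The large batch of step $t$ is independent of $(\theta_0,\theta_t)$. So $\xi_t\perp\theta_t$, and $\mathbf c_t=0$.

*Reused batch.* Here $\xi_t=\xi$ for all $t$. Pairing (3) with $\xi$ gives $\langle\theta_{t+1},\xi\rangle=P\langle\theta_t,\xi\rangle-\alpha\mathbf v$. Since $\langle\theta_0,\xi\rangle=0$, we get $\mathbf c_t=2\alpha^2\sum_{j=1}^tP^j\mathbf v$. $\square$

## D THE PROOF OF THEOREM 4

Iterating (4) gives

$$\mathbf m_T=R^T\mathbf m_0+\sum_{t=0}^{T-1}R^{T-1-t}\Big((F-QP^t)\,\mathbf m_0+\frac{\boldsymbol n}{N}+\mathbf c_t\Big).$$

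With $k=T-1-t$, the terms not involving $\mathbf c_t$ sum to $\lambda\mathbf m_0+S\boldsymbol n/N$. The remaining terms sum to $0$ for a redrawn batch and to $\alpha^2D\mathbf v$ for a reused batch. $\square$
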